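# The Pilot Sample Needed for Higher-Order Confidence Bounds in Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Anitescu and Petra bound the optimal value of a stochastic program, with coverage error nearly $O(N^{-1})$, by optimizing over a pilot sample of $N$ scenarios and evaluating $N$ further scenarios at the pilot solution. We ask how small the pilot size $M$ can be when the $N$ main scenarios are evaluated once, at one common point, and the stored pilot scenarios may be evaluated again. We assume an interior minimizer with quadratic growth, bounded costs with Lipschitz gradients, a Lipschitz Hessian of the expected cost, and Cramér's condition at the optimum.

Over this class, a uniformly efficient bound exists if and only if $M/N^{1/3}\to\infty$. For $M=N^\theta$ with $1/3<\theta<1$, the smallest worst-case coverage error of an efficient bound, conditional on the evaluation point, is $N^{-\min(3\theta-1/2,\,1)+o(1)}$. Thus a pilot of size $\sqrt N$ gives second-order accuracy up to logarithms, and no smaller power of $N$ does. Our procedure uses only values and gradients, while the lower bounds allow derivatives of every order. For unconditional coverage in $n$ variables, we show that the critical exponent lies between $1/2-2/n$ and $1/2$.

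**Keywords** Stochastic programming · Confidence bounds · Pilot sample · Edgeworth expansion · Minimax lower bounds

**Mathematics Subject Classification (2020)** 90C15 · 62G15 · 62G20

## 1 Introduction

We study confidence bounds for the optimal value

$$v=\min_{x\in X} f(x),\qquad f(x)=\mathbb E F(x,u), \tag{1}$$

where $X\subset\mathbb R^n$ and $u$ is a random scenario. In applications, a scenario may require a large simulation, and an evaluation of $F$ may require solving a second-stage problem.

For this setting, Anitescu and Petra [1] proposed a two-sample method. A pilot sample produces a point $\hat x$ by sample average approximation (SAA). An independent main sample is evaluated at $\hat x$ and used to bootstrap

$$\Upsilon(\hat x)=f(\hat x)-\tfrac12\nabla f(\hat x)^T\,\nabla^2 f(\hat x)^{-1}\,\nabla f(\hat x). \tag{2}$$

With $N$ scenarios in each sample, they obtain coverage error $O(N^{-1+a})$ for every $a>0$. The main scenarios can be processed in one parallel pass and then discarded. However, half of the scenarios serve only to choose $\hat x$. This widens the interval by a factor $\sqrt2$, and it requires optimizing over a sample as large as the main one.

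We ask how much of this pilot is needed. The estimator (2) offers no saving under the smoothness assumed in [1], as we explain in §2. We therefore consider every procedure that evaluates the main sample at one common point. Call such a procedure *efficient* if it is equivalent, to first order, to the normal bound that one would use if the minimizer were known. For the class of programs defined in §2, in every dimension, we prove the following.

| Pilot size $M=N^\theta$ | Smallest worst-case coverage error of an efficient bound, conditional on $\hat x$ |
|---|---|
| $\theta\le 1/3$ | no efficient bound exists |
| $1/3<\theta\le1/2$ | $N^{1/2-3\theta+o(1)}$ |
| $1/2\le\theta<1$ | $N^{-1+o(1)}$ |

The upper bounds also hold for unconditional coverage. If a fixed, arbitrarily small increase in width is accepted, then $M=\lceil\sqrt N\rceil$ gives error $O(N^{-1})$ with no logarithm.

First-order inference for (1) is treated in [14,16], and nonasymptotic bounds in [7]. Higher-order coverage for smooth functions of means is developed in [8], and recent work reduces its resampling cost [10]. The accuracy gained by Newton steps from a preliminary estimate is studied in [15]. Distributed estimators that combine one stored subsample with a full-sample gradient appear in [12], and [20] chooses a pilot size to minimize second-order mean squared error in subsampling. We know of no earlier determination of the pilot size needed for higher-order coverage. We credit the ideas used in our proofs where they occur.

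## 2 Two-Sample Confidence Bounds

Let $X$ be the closed unit ball of $\mathbb R^n$. The scenario space is arbitrary. For $\Lambda\ge1$, let $\mathcal C$ be the class of pairs, consisting of a cost $F$ and a law of $u$, that satisfy the following.

**[B1]** On the ball of radius 2 and for every $u$, we have $|F|\le\Lambda$ and $|\nabla_xF|\le\Lambda$, and $\nabla_xF(\cdot,u)$ is $\Lambda$-Lipschitz.

**[B2]** On that ball, $f$ has a $\Lambda$-Lipschitz Hessian.

**[B3]** There is $x^*$ with $|x^*|\le1/2$ such that $f(x)-f(x^*)\ge|x-x^*|^2/\Lambda$ on $X$.

**[B4]** We have $\sigma_*^2:=\operatorname{Var}F(x^*,u)\ge1/\Lambda$, and $|\mathbb E e^{itF(x^*,u)}|\le1-1/\Lambda$ for $|t|\ge1$.

**Discussion** Assumptions [B1]–[B3] are quantitative counterparts of those in [1] for an interior minimizer. Section 4.2 of [1] reduces regular constrained problems locally to this case; we state our results only for the interior case. Assumption [B4] is Cramér's condition, imposed only at $x^*$.

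An *$(M,N)$-design* proceeds in three steps.

1. It observes $M$ pilot scenarios completely and chooses $\hat x\in X$.
2. For each of $N$ further scenarios $u_i$, it observes the value of $F(\cdot,u_i)$ at $\hat x$, and any derivatives that exist there.
3. It returns a number $U$, possibly after evaluating the pilot scenarios again.

The design may randomize and may know $F$. All scenarios are i.i.d., and $M\le N$ throughout.

Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(\alpha)$. The unconditional and conditional coverage errors are

$$e_{\rm u}=|\mathbb P(v\le U)-\alpha|,\qquad e_{\rm c}=\mathbb E\,\big|\mathbb P(v\le U\mid\hat x)-\alpha\big|.$$

Clearly $e_{\rm u}\le e_{\rm c}$. The second criterion asks that the level be right for the point at which the computation was actually made. It matches the argument in [1], which applies bootstrap theory with the pilot solution held fixed. Worst-case coverage error is used as an optimality criterion in [4].

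Let $f_N$ be the average of $F(\cdot,u_i)$ over the main sample. A sequence of designs is *efficient* if

$$\sqrt N\,\big(U-f_N(x^*)\big)-z\sigma_*\to0\quad\text{in probability, uniformly over }\mathcal C. \tag{3}$$

Some requirement on width is needed, since a bound that equals $+\infty$ with probability $\alpha$ and $-\infty$ otherwise has exact coverage.

To see the limitation of (2), take $n=1$ and

$$F(x,u)=\eta_0-\eta x+x^2/2+|x|^3/6,$$

where $\eta_0$ and $\eta$ are bounded, centered and nondegenerate. Then $\Upsilon(x)-v=|x|^3/6+O(x^4)$, and the SAA solution is of size $M^{-1/2}$. The target (2) is thus displaced from $v$, in a fixed direction, by order $\sqrt N M^{-3/2}$ standard errors. This displacement is $O(N^{-1})$ only when $M$ is of order $N$.

**Notation:** We write $\phi=\Phi'$, and $\|\cdot\|_q$ for the $L^q$ norm. Positive constants $c,C$, and those implicit in $O(\cdot)$, may depend on $n,\Lambda,\alpha$ and other fixed parameters. They do not depend on sample sizes or on the member of $\mathcal C$. Sample sizes are assumed large enough for all blocks below to be nonempty.

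## 3 Two Expansions

The first lemma is the classical Edgeworth expansion, with Cramér's condition required only on a finite range.

**Lemma 1** *Let $Y_1,\dots,Y_N$ be i.i.d. with $|Y_i|\le C_0$, variance $\sigma^2\ge c_0$, and skewness $\kappa$. Suppose that $|\mathbb Ee^{itY_1}|\le1-c_0$ for $1\le|t|\le\tau$, where $2\le\tau\le N$. Then $Z=\sqrt N(\mathbb EY_1-\bar Y)/\sigma$ satisfies*

$$\sup_y\Big|\mathbb P(Z\le y)-\Phi(y)-\frac{\kappa(y^2-1)\phi(y)}{6\sqrt N}\Big|\le C\Big(\frac1N+\frac1{\tau\sqrt N}\Big),$$

*where $C$ depends only on $c_0$ and $C_0$.*

*Proof* Apply Esseen's smoothing inequality [6, §XVI.3] with cutoff $\tau\sigma\sqrt N$. The cutoff contributes $C/(\tau\sqrt N)$.

For $|t|\le c\sqrt N$, Taylor expansion of the logarithm shows that the two Fourier transforms differ by at most $CN^{-1}(t^4+t^6)e^{-t^2/4}$. This range contributes $C/N$.

Let $\Theta$ be the characteristic function of $Y_1$. The inequality $1-|\Theta(2t)|^2\le4(1-|\Theta(t)|^2)$ extends the hypothesis to $|\Theta(t)|\le1-c'$ for $c/\sigma\le|t|\le\tau$. The remaining range therefore contributes $O(e^{-c''N}\log N)$. ∎

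A small pilot adds noise that is negligible for the width of the bound but not for its coverage. The next lemma cancels this effect to any prescribed order. Its recursion is in the spirit of Welch's series [19], with unbiased estimates of moments as in [9].

**Lemma 2** *Let $p\ge1$ and $k=\lceil3p/2\rceil$. There is a polynomial $A$ on $\mathbb R^k$, depending only on $p$ and $z$, with these properties.*

*(a) All its terms have degree between $2$ and $p$, and it is unchanged when a common constant is added to its arguments.*

*(b) If $\xi_1,\dots,\xi_k$ are i.i.d. and centered, with $\|\xi_1\|_q\le C_q\rho$ for all $q$ and some $\rho\le1$, then*

$$\mathbb E\,\Phi\big(z+\bar\xi+A(\xi)\big)=\alpha+O(\rho^{p+1}).$$

*Proof* We construct $A_1=0,A_2,\dots,A_p$. The requirement on $A_j$ is that, in the Taylor series of $\Phi(z+\bar\xi+A_j(\xi))$, the homogeneous parts of degrees $1,\dots,j$ have mean zero under every centered law with finite moments. This holds for $j=1$.

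Given $A_{j-1}$, consider the part of degree $j$. Its mean is a fixed linear combination of products $\mu_{a_1}\cdots\mu_{a_l}$, where $\mu_a=\mathbb E\xi_1^a$, each $a_i\ge2$, and $\sum a_i=j$. The polynomial

$$\prod_{i=2}^{a+1}(\xi_1-\xi_i)$$

is translation invariant and homogeneous of degree $a$, and it has mean $\mu_a$. To estimate a product of moments, multiply such polynomials in disjoint sets of variables. At most $j+j/2\le k$ variables are needed.

We obtain a translation invariant homogeneous polynomial $Q_j$ with the same mean as the part of degree $j$. Put $A_j=A_{j-1}-Q_j/\phi(z)$. This subtracts $Q_j$ from that part and leaves the lower parts unchanged.

Take $A=A_p$, and expand $\Phi$ to order $p$ in $\bar\xi+A(\xi)$. Since $\Phi^{(p+1)}$ is bounded, the remainder has mean $O(\rho^{p+1})$. So do the finitely many terms of degree greater than $p$. ∎

## 4 Asymptotic Results for a Small Pilot

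### 4.1 The Procedure

Fix $p$, and take $k$ and $A$ from Lemma 2. Choose an integer $L$ with

$$N/\log N\le L\le N/(4k+4). \tag{4}$$

Divide the pilot into $3k+2$ blocks of size $\lfloor M/(3k+2)\rfloor$, denoted by $I_0,I_1$ and $I_{j1},I_{j2},I_{j3}$ for $j=1,\dots,k$. From the main sample take $2k+2$ blocks of size $L$, denoted by $K_0,K_1$ and $K_{j1},K_{j2}$. The remaining $N'=N-(2k+2)L\ge N/2$ main scenarios form the block $K$. Write $f_B$ for the average of $F(\cdot,u)$ over a block $B$.

For a pilot block $B$, let $\hat H_B(x)$ be the symmetric part of the matrix with columns

$$M\big(\nabla f_B(x+e_i/M)-\nabla f_B(x)\big),\qquad i=1,\dots,n.$$

Put $R_B(x)=\hat H_B(x)^{-1}$ if the least eigenvalue of $\hat H_B(x)$ is at least $1/M$, and $R_B(x)=0$ otherwise.

**Step 1.** Let $x_0$ minimize $f_{I_0}$ over $X$. Evaluate the values and gradients of all main scenarios at $\hat x=x_0$.

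**Step 2.** Let $x_1$ be the projection onto $X$ of $x_0-R_{I_1}(x_0)\nabla f_{K_0}(x_0)$.

**Step 3.** Put

$$Y(u)=F(x_0,u)+\nabla_xF(x_0,u)^T(x_1-x_0).$$

Let $S$ be the average of $Y$ over $K$. Let $\hat\sigma$ and $\hat\kappa$ be its sample standard deviation and sample skewness over $K_1$.

**Step 4.** For $j=1,\dots,k$, let $D_j$ be the average of $F(x_1,u)-Y(u)$ over $I_{j1}$, and put

$$G_{jl}=\nabla f_{K_{jl}}(x_0)+\nabla f_{I_{jl}}(x_1)-\nabla f_{I_{jl}}(x_0),\qquad l=1,2,$$

$$W_j=D_j-\tfrac12G_{j1}^TR_{I_{j3}}(x_1)G_{j2}.$$

**Step 5.** Return

$$U=S+\bar W+\frac{\hat\sigma}{\sqrt{N'}}\Big[z-\frac{\hat\kappa(z^2-1)}{6\sqrt{N'}}+A\Big(\frac{\sqrt{N'}}{\hat\sigma}(W_1,\dots,W_k)\Big)\Big]. \tag{5}$$

If $\hat\sigma=0$, return $S$.

The sum $S+\bar W$ estimates (2) at the improved point $x_1$, although no main scenario is evaluated there. The estimate $G_{jl}$ is the gradient control variate of [11,12]. Multiplying two independent estimates to avoid a quadratic bias is a standard device; see [2]. The term with $\hat\kappa$ is the Cornish–Fisher correction [8], which replaces resampling.

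Only one optimization is performed, on fewer than $M$ scenarios. Every other pilot scenario is evaluated at most $n+1$ times.

### 4.2 Accuracy of the Two Points

By [B2] and [B3], we have $\nabla f(x^*)=0$ and

$$\nabla^2f(x)\succeq\frac{3}{2\Lambda}I\qquad\text{for }|x-x^*|\le r_*:=\frac1{2\Lambda^2}.$$

We will use without comment that a centered average of $T$ i.i.d. variables bounded by $b$ has $L^q$ norm at most $C_qbT^{-1/2}$.

**Lemma 3** *Let $|x-x^*|\le r_*$ and $H=\nabla^2f(x)$. For a pilot block $B$,*

$$\|R_B(x)-H^{-1}\|_q\le C_qM^{-1/2},\qquad|\mathbb ER_B(x)-H^{-1}|\le C/M.$$

*Proof* By [B1], $\hat H=\hat H_B(x)$ is an average of bounded i.i.d. matrices. By [B2], its mean is $H+O(1/M)$. Hoeffding's inequality shows that $|\hat H-H|\le1/(2\Lambda)$ except with probability $Ce^{-cM}$. On that event, for large $M$,

$$R_B(x)=H^{-1}-H^{-1}(\hat H-H)H^{-1}+O(|\hat H-H|^2).$$

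Off it, $|R_B(x)|\le M$. Taking moments gives both claims. ∎

Define

$$\delta_0=M^{-1}+L^{-1/2},\qquad\delta=\delta_0+|x_0-x^*|^2+|x_1-x^*|.$$

**Lemma 4** *For every $q$, we have $\|\delta\|_q\le C_q\delta_0$.*

*Proof* Assumption [B3] and the optimality of $x_0$ give

$$|x_0-x^*|^2/\Lambda\le(f-f_{I_0})(x_0)-(f-f_{I_0})(x^*)\le|x_0-x^*|\,\sup_X|\nabla f_{I_0}-\nabla f|.$$

The gradients form a bounded class that is Lipschitz in a parameter ranging over $X$. For such a class, the last supremum has $L^q$ norm at most $C_qM^{-1/2}$ [18, §§2.7.4, 2.14]. Hence $\|x_0-x^*\|_q\le C_qM^{-1/2}$.

If $|x_0-x^*|>r_*$, then $|x_1-x^*|\le2\le C|x_0-x^*|^2$.

Otherwise put $g=\nabla f(x_0)$ and $H=\nabla^2f(x_0)$. By [B2], $|x_0-H^{-1}g-x^*|\le C|x_0-x^*|^2$. Moreover,

$$R_{I_1}(x_0)\nabla f_{K_0}(x_0)-H^{-1}g=\big(R_{I_1}(x_0)-H^{-1}\big)g+R_{I_1}(x_0)\big(\nabla f_{K_0}(x_0)-g\big).$$

Given $x_0$, Lemma 3 bounds the $L^q$ norm of this vector by $C_q(M^{-1/2}|x_0-x^*|+L^{-1/2})$. Projection onto $X$ does not increase the distance to $x^*$, and the claim follows. ∎

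### 4.3 Bias and Size of the Correction

Write $\mathbb E'$, $\mathbb P'$ and $\|\cdot\|'_q$ for quantities conditional on the blocks $I_0,I_1,K_0$. These blocks determine $x_0$, $x_1$ and $\delta$. Conditionally, the $W_j$ are i.i.d., and $S$, $(\hat\sigma,\hat\kappa)$ and $(W_1,\dots,W_k)$ are mutually independent.

**Lemma 5** *If $\delta\le r_*$, then*

$$\sup_u|Y(u)-F(x^*,u)|\le C\delta,\qquad|\mathbb E'Y+\mathbb E'W_1-v|\le C\delta^3,\qquad\|W_1-\mathbb E'W_1\|'_q\le C_q\delta^{3/2}.$$

*Proof* We have $|x_1-x_0|^2\le4\delta$ and $M^{-1/2}\le\delta^{1/2}$. By [B1],

$$|F(x_1,u)-Y(u)|\le2\Lambda\delta,\qquad|F(x_1,u)-F(x^*,u)|\le\Lambda\delta.$$

This proves the first claim.

Put $g=\nabla f(x_1)$ and $H=\nabla^2f(x_1)$, so that $|g|\le C\delta$. The variables $G_{11}$, $G_{12}$ and $R_{I_{13}}(x_1)$ are conditionally independent, and the first two have mean $g$. Lemma 3 gives

$$\mathbb E'Y+\mathbb E'W_1=f(x_1)-\tfrac12g^TH^{-1}g+O(\delta^2/M).$$

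Let $e=x^*-x_1$. By [B2], the vector $r=g+He$ is $O(|e|^2)$, and

$$v=f(x_1)+g^Te+\tfrac12e^THe+O(|e|^3)=f(x_1)-\tfrac12g^TH^{-1}g+\tfrac12r^TH^{-1}r+O(|e|^3).$$

Since $|e|\le\delta$ and $1/M\le\delta$, the second claim follows.

Finally, $\|D_1-\mathbb E'D_1\|'_q\le C_qM^{-1/2}\delta\le C_q\delta^{3/2}$, and

$$\|G_{1l}\|'_q\le|g|+C_q\big(L^{-1/2}+M^{-1/2}|x_1-x_0|\big)\le C_q\delta.$$

The quadratic part of $W_1$ therefore has norm $O(\delta^2)$. ∎

### 4.4 Coverage

We can now state the upper bounds.

**Theorem 1** *Assume [B1]–[B4] and (4), and let $U$ be given by (5).*

*(a) If $M/N^{1/3}\to\infty$ and $L/N\to0$, then the design is efficient.*

*(b) Let $\theta>1/3$, and choose $p$ with $(p+1)\min\{(3\theta-1)/2,\ 1/5\}\ge1$. If $M\ge N^\theta$, then*

$$\sup_{\mathcal C}e_{\rm c}\le C\Big(\frac NL\Big)^2\Big(\frac1N+\frac{\sqrt N}{M^3}\Big). \tag{6}$$

*Proof* Put $\rho=\sqrt N\delta^{3/2}$. We first show that

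$$|\mathbb P'(v\le U)-\alpha|\le C\big(\rho^2L^{-1/2}+\rho^{p+1}\big). \tag{7}$$

Since $\delta\ge L^{-1/2}\ge N^{-1/2}$, each of the quantities

$$\sqrt N\delta^3,\qquad1/L,\qquad\delta/\sqrt N \tag{8}$$

is at most $\rho^2L^{-1/2}$. In particular, (7) is trivial if $\delta$ exceeds a small constant or if $\rho>1$. We exclude both cases.

**Expansion for the main block.** Let $\sigma^2$ and $\kappa$ be the conditional variance and skewness of $Y$. By Lemma 5 and [B4], we have $\sigma=\sigma_*+O(\delta)$ and

$$|\mathbb E'e^{itY}|\le1-1/\Lambda+C|t|\delta\qquad(|t|\ge1).$$

Lemma 1 thus applies with $\tau=c/\delta$. For $Z=\sqrt{N'}(\mathbb E'Y-S)/\sigma$, it gives

$$\sup_y|\mathbb P'(Z\le y)-\Psi(y)|\le C\delta/\sqrt N,\qquad\Psi(y)=\Phi(y)+\frac{\kappa(y^2-1)\phi(y)}{6\sqrt{N'}}. \tag{9}$$

**Reduction to a random quantile.** Put

$$\xi_j=\frac{\sqrt{N'}(W_j-\mathbb E'W_j)}\sigma,\qquad b=\frac{\sqrt{N'}(\mathbb E'Y+\mathbb E'W_1-v)}\sigma,\qquad\omega=\frac{\hat\sigma}\sigma.$$

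Lemma 5 gives $\|\xi_j\|'_q\le C_q\rho$ and $|b|\le C\sqrt N\delta^3$. The event $\mathcal G=\{\omega\ge1/2\}$ fails with probability at most $Ce^{-cL}$. On $\mathcal G$, the translation invariance of $A$ shows that

$$\frac{\sqrt{N'}(U-v)}\sigma=y-Z,\qquad y=\bar\xi+b+\omega\Big[z-\frac{\hat\kappa(z^2-1)}{6\sqrt{N'}}+A(\xi/\omega)\Big]. \tag{10}$$

Both $y$ and $\mathcal G$ are conditionally independent of $Z$. By (9), it suffices to evaluate $\mathbb E'[\Psi(y)1_{\mathcal G}]$.

**Expansion of the quantile.** Define the conditionally independent variables

$$y_0=z+\bar\xi+A(\xi),\qquad y_1=(\omega-1)z-\frac{\kappa(z^2-1)}{6\sqrt{N'}}.$$

Since $Y$ is bounded and $\sigma\ge c$, the ratio $\omega$ is bounded. The usual estimates for sample moments give

$$\mathbb E'(\omega-1)=O(1/L),\qquad\mathbb E'(\omega-1)^2=O(1/L),\qquad\mathbb E'\big[|\omega\hat\kappa-\kappa|1_{\mathcal G}\big]=O(L^{-1/2}).$$

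On $\mathcal G$, Lemma 2(a) gives $|\omega A(\xi/\omega)-A(\xi)|\le C|\omega-1|(|\xi|^2+|\xi|^{p+1})$. Together with (8), these bounds yield

$$\mathbb E'\big[|y-y_0-y_1|1_{\mathcal G}\big]\le C\rho^2L^{-1/2}.$$

The function $\Psi$ and its first two derivatives are bounded. Hence

$$\mathbb E'[\Psi(y)1_{\mathcal G}]=\mathbb E'\Psi(y_0)+\mathbb E'\Psi'(y_0)\,\mathbb E'y_1+O(\rho^2L^{-1/2}). \tag{11}$$

If $h$ has bounded first and second derivatives, then $\mathbb E'h(y_0)=h(z)+O(\rho^2)$, because $\bar\xi$ is centered and $A$ has no constant or linear terms. This fact and Lemma 2(b) give

$$\mathbb E'\Psi(y_0)=\alpha+\frac{\kappa(z^2-1)\phi(z)}{6\sqrt{N'}}+O\big(\rho^{p+1}+\rho^2N^{-1/2}\big),$$

$$\mathbb E'\Psi'(y_0)=\phi(z)+O\big(\rho^2+N^{-1/2}\big),\qquad\mathbb E'y_1=-\frac{\kappa(z^2-1)}{6\sqrt{N'}}+O(1/L).$$

The skewness terms cancel in (11), which proves (7).

**Proof of (b).** Since $\hat x=x_0$ is determined by the conditioning blocks, Jensen's inequality, (7) and Lemma 4 give

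$$e_{\rm c}\le C\,NL^{-1/2}\delta_0^3+C\big(\sqrt N\delta_0^{3/2}\big)^{p+1}.$$

The first term is bounded by the right side of (6). By (4),

$$\sqrt N\delta_0^{3/2}\le C\big(N^{-(3\theta-1)/2}+N^{-1/5}\big),$$

so the second term is $O(1/N)$.

**Proof of (a).** All limits here are in probability and uniform over $\mathcal C$. Lemma 4 gives $\rho\to0$. Thus $y-z\to0$ in (10), and $\sigma-\sigma_*\to0$.

By Lemma 5, replacing $Y$ by $F(x^*,u)$ changes the centered average over $K$ by $o(N^{-1/2})$. Since $N'/N\to1$, replacing $K$ by the whole main sample has the same negligible effect. Substitution in (10) gives (3). ∎

With $L=\lceil N/\log N\rceil$, the design is efficient and (6) loses only a factor $(\log N)^2$.

With $L=\lfloor\varepsilon N\rfloor$, $p=4$ and $M=\lceil\sqrt N\rceil$, the coverage error is $O(1/N)$. By (10), the asymptotic width then exceeds the efficient width by the factor $(1-14\varepsilon)^{-1/2}$.

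## 5 Lower Bounds for All Designs

In this section $\Lambda$ is at least a constant that depends only on $n$. The hard problems depend on $N$, as is usual for minimax bounds.

Our construction places independent noise in many small cells and changes the mean of that noise only in the cell containing the minimizer. The pilot cannot identify this cell, and an evaluation outside it reveals nothing about the change. Hiding a perturbation from a batch of queries is familiar from lower bounds for batched optimization [5]. We combine it with the moment matching used for nonsmooth functionals [3,13]. For the related effect of nonsmooth boundaries on the bias of tests, see [17].

### 5.1 The Noise Distributions

In every example, the coordinates of $u$ are independent. Each has a density

$$\ell_\nu(y)=(1+3\nu y)/2\quad\text{on }[-1,1],\qquad|\nu|\le1/6.$$

This density has mean $\nu$ and variance $1/3-\nu^2$. The coordinate $\eta_0$ always enters $F$ additively, so [B4] holds uniformly.

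**Lemma 6**

*(a) Consider two laws of $u$ whose means differ in a bounded number of coordinates, by $O(M^{-1/2})$ in each. For every fixed $q$, the likelihood ratio of the two pilot samples has bounded $L^q$ norm.*

*(b) The $j$th derivative in $\nu$ of $\prod_{i=1}^T\ell_\nu(y_i)$ has $L^1$ norm at most $C_jT^{j/2}$.*

*Proof* For (a), each nontrivial factor of the likelihood ratio has mean one and equals $1+O(M^{-1/2})$. Its $q$th moment is therefore at most $1+C_q/M$. There are $O(M)$ independent factors.

For (b), use that $\ell_\nu$ is affine in $\nu$. The derivative equals the product density times $j!$ times the $j$th elementary symmetric polynomial in the scores $3y_i/(1+3\nu y_i)$. These scores are independent, centered and bounded by 6. The polynomial consequently has $L^2$ norm at most $6^j\binom Tj^{1/2}$. ∎

### 5.2 The Cube-Root Threshold

**Theorem 2** *If a sequence of $(M,N)$-designs is efficient over $\mathcal C$, then $M/N^{1/3}\to\infty$.*

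*Proof* Suppose otherwise. Pass to a subsequence and add unused pilot scenarios, so that $M=\lceil C_0N^{1/3}\rceil$ for a constant $C_0$.

Let $d=M^{-1/2}$ and $\Gamma=\{0,3de_1\}$. Take a smooth function $\chi_0$ that is compactly supported in the open unit ball and equals 1 on $|y|\le1/2$. Put

$$F(x,u)=\eta_0+\tfrac12|x|^2-\eta^Tx-d^2\sum_{c\in\Gamma}\zeta_c\,\chi_0\Big(\frac{x-c}d\Big),\qquad u=\big(\eta_0,\eta,(\zeta_c)_{c\in\Gamma}\big).$$

Under the reference law, in which all means vanish, some $c_0\in\Gamma$ has the property that

$$E=\{|\hat x-c_0|\ge d\}$$

has probability at least $1/2$. For $s\in\{0,1\}$, let $\mathbb P_s$ have the means

$$\mathbb E\eta_0=\tfrac12|c_0|^2,\qquad\mathbb E\eta=c_0,\qquad\mathbb E\zeta_{c_0}=sd,$$

with all other means zero. Then

$$f(x)=\tfrac12|x-c_0|^2-sd^3\chi_0\big((x-c_0)/d\big).$$

Its Hessian is $I+O(d)$ and its third derivatives are bounded. Both problems thus belong to $\mathcal C$ for large $N$, with $x^*=c_0$ and $v=-sd^3$. Lemma 6(a) and the Cauchy–Schwarz inequality give $\mathbb P_0(E)\ge c$.

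Let $\bar\eta_0$ be the average of $\eta_0$ over the main sample. The other random terms of $F(x^*,u)$ have variance tending to zero. Therefore (3) implies, under $\mathbb P_s$,

$$V:=\sqrt N\big(U-\bar\eta_0+\tfrac12|c_0|^2\big)-z/\sqrt3\ \longrightarrow\ -sC_0^{-3/2}$$

in probability. The event $G=E\cap\{V>-C_0^{-3/2}/2\}$ then satisfies $\liminf\mathbb P_0(G)>0$ and $\mathbb P_1(G)\to0$.

On $E$, however, the observations from the main sample do not involve $\zeta_{c_0}$. So $G$ depends on that coordinate only through the pilot. Lemma 6(a) gives $\mathbb P_0(G)\le C\,\mathbb P_1(G)^{1/2}$, a contradiction. ∎

### 5.3 The Coverage Error

The next lemma turns a small nonpolynomial term in the optimal value into a coverage error.

**Lemma 7** *Let $d=d_N\ge N^{-C}$, and suppose that $\sqrt Nd^4\le\epsilon_N\le N^{-c}$. Let*

$$\psi(s)=-\tfrac12d^4s^2+d^6e^s+O(d^8),\qquad0\le s\le1. \tag{12}$$

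*Let $\beta=\beta_N$ be smooth on $[-N^{-1/2},N^{-1/2}]\times[0,1]$, and assume that*

$$|\partial_\mu^i\partial_s^j\beta(\mu,s)|\le C_{ij}N^{i/2}\epsilon_N^{\,j}\qquad(i,j\ge0), \tag{13}$$

$$\beta(t/\sqrt N,0)\to\Phi(z+\sqrt3\,t)-\alpha\qquad(0\le t\le1). \tag{14}$$

*Then $\sup_s|\beta(-\psi(s),s)|\ge c'\sqrt Nd^6$ for some $c'>0$ and all large $N$.*

*Proof* The functions of $t$ in (14) have uniformly bounded second derivatives. Their first derivatives at zero therefore converge, which gives

$$N^{-1/2}\partial_\mu\beta(0,0)\to\sqrt3\,\phi(z).$$

By (13), $\partial_\mu\beta(\mu,s)$ differs from $\partial_\mu\beta(0,0)$ by $O(\sqrt N\epsilon_N)$ whenever $|\mu|=O(d^4)$. Put $B(s)=\beta(\tfrac12d^4s^2,s)$. The mean value theorem gives, uniformly in $s$,

$$\beta(-\psi(s),s)=B(s)-\sqrt Nd^6\big(\sqrt3\,\phi(z)e^s+o(1)\big). \tag{15}$$

For a fixed integer $T$, the derivative $B^{(T)}$ is a sum of bounded multiples of $d^{4i}\partial_\mu^i\partial_s^j\beta$ with $2i+j\ge T$. Hence $|B^{(T)}|\le C_T\epsilon_N^{T/2}$. Choose $T$ so large that this is $o(\sqrt Nd^6)$.

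Now take the $T$th forward difference of (15) at the points $0,1/T,\dots,1$. The difference of $B$ is negligible, while that of $e^s$ equals $(e^{1/T}-1)^T>0$. The difference of the left side is at most $2^T\sup_s|\beta(-\psi(s),s)|$ in absolute value. This proves the claim. ∎

**Theorem 3** *Let $1/3<\theta<1$ and $M\le N^\theta$. For every sequence of designs that is efficient over $\mathcal C$, every $a>0$, and all large $N$, the following hold.*

*(a) In every dimension, $\ \sup_{\mathcal C}e_{\rm c}\ge N^{-(3\theta-1/2)-a}$.*

*(b) If $n\ge7$, then $\ \sup_{\mathcal C}e_{\rm u}\ge N^{-(3\theta-1/2)\,n/(n-6)-a}$.*

*(c) In every dimension, $\ \sup_{\mathcal C}e_{\rm u}\ge N^{-1-a}$.*

*Proof* By adding unused scenarios, we may assume that $M=\lfloor N^\theta\rfloor$.

**The problems.** For $\gamma>0$ to be chosen, put

$$d=M^{-1/2}N^{-\gamma},\qquad\Gamma=\{c\in3d\,\mathbb Z^n:\ |c|_\infty\le M^{-1/2}\}.$$

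Then $|\Gamma|\ge(N^\gamma/3)^n$. Fix two smooth functions $\chi$ and $\vartheta$ as follows. The function $\chi$ is compactly supported in the open unit ball, and $\chi(y)=y_1$ for $|y|\le1/2$. The function $\vartheta$ is supported in $|y|\le3$, and $\vartheta(y)=e^{y_1}$ for $|y|\le2$. Define

$$F(x,u)=\eta_0+\tfrac12|x|^2-\eta^Tx-d^2\sum_{c\in\Gamma}\zeta_c\,\chi\Big(\frac{x-c}d\Big)+d^6\sum_{c\in\Gamma}\vartheta\Big(\frac{x-c}{d^2}\Big). \tag{16}$$

Within each sum the supports are disjoint, so [B1] holds.

Under the reference law with all means zero, choose $c_0\in\Gamma$ such that $E=\{|\hat x-c_0|\ge d\}$ fails with probability at most $1/|\Gamma|$. For $|\mu|\le N^{-1/2}$ and $s\in[0,1]$, let $\mathbb P_{\mu,s}$ have the means

$$\mathbb E\eta_0=\tfrac12|c_0|^2+\mu,\qquad\mathbb E\eta=c_0,\qquad\mathbb E\zeta_{c_0}=sd,$$

with all other means zero. The expected cost has Hessian $I+O(d)$ and bounded third derivatives. For $x=c_0+d^2y$ with $|y|\le2$, it equals

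$$\mu+d^4\big(\tfrac12|y|^2-sy_1\big)+d^6e^{y_1}.$$

This expression has a stationary point $y=se_1+O(d^2)$, which is the global minimizer by strong convexity. Hence the problems belong to $\mathcal C$ for large $N$, and

$$v=\mu+\psi(s),\qquad\sigma_*^2\to1/3,$$

with $\psi$ as in (12).

By Lemma 6(a) and Hölder's inequality, for every fixed $q>1$,

$$\pi_N:=\sup_{\mu,s}\mathbb P_{\mu,s}(E^c)\le C_qN^{-n\gamma(1-1/q)}. \tag{17}$$

**Application of Lemma 7.** Define

$$\beta(\mu,s)=\mathbb E_{\mu,s}\big[(1_{\{U\ge0\}}-\alpha)1_E\big].$$

The integrand does not depend on the coordinates $\zeta_{c_0}$ of the main scenarios. Thus $s$ enters only through $M$ densities with mean $sd$, while $\mu$ enters through at most $2N$ densities. Lemma 6(b) gives (13) with

$$\epsilon_N=\max\big(d\sqrt M,\ \sqrt Nd^4\big).$$

This is bounded by a negative power of $N$, because $\gamma>0$ and $\theta>1/3$.

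By (3) and the central limit theorem, $\sqrt N(U-v)/\sigma_*$ converges in law to $\mathcal N(z,1)$, uniformly over $\mathcal C$. Since $\sqrt N\psi(0)\to0$ and $\pi_N\to0$, condition (14) follows. Lemma 7 now gives

$$\sup_s|\beta(-\psi(s),s)|\ge c\sqrt Nd^6\ge cN^{-(3\theta-1/2)-6\gamma}. \tag{18}$$

**Proof of (a) and (b).** When $\mu=-\psi(s)$, the optimal value is zero. Since $E$ is determined by $\hat x$, for that problem we have

$$|\beta(-\psi(s),s)|\le e_{\rm c},\qquad|\beta(-\psi(s),s)|\le e_{\rm u}+\pi_N.$$

The first inequality and (18), with $\gamma<a/6$, prove (a).

For (b), take $\gamma$ slightly larger than $(3\theta-1/2)/(n-6)$. Then $n\gamma>3\theta-1/2+6\gamma$. For large $q$, the bound (17) is negligible compared with (18), and the second inequality gives (b).

**Proof of (c).** Take $d^2=N^{-1/2-\gamma}$ and

$$F(x,u)=\eta_0+\tfrac12|x|^2-\eta^Tx+d^6\vartheta(x/d^2),\qquad\mathbb E\eta_0=\mu,\quad\mathbb E\eta=sd^2e_1.$$

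These problems belong to $\mathcal C$, and the same calculation gives $v=\mu+\psi(s)$. Put $\beta(\mu,s)=\mathbb P_{\mu,s}(U\ge0)-\alpha$. Both parameters enter through at most $2N$ densities, so (13) holds with $\epsilon_N=d^2\sqrt N=N^{-\gamma}$. Efficiency gives (14) as before. Lemma 7 yields $\sup_{\mathcal C}e_{\rm u}\ge cN^{-1-3\gamma}$, and we take $\gamma<a/3$. ∎

Theorems 1–3 prove the table in §1. They also bound the pilot size needed for unconditional coverage. If $1/3<\theta<1/2-2/n$, then $n\ge13$ and

$$(3\theta-1/2)\,\frac n{n-6}<1.$$

In that range, Theorem 3(b) excludes an efficient bound with worst-case unconditional error $N^{-1+o(1)}$. For $\theta\le1/3$, Theorem 2 excludes every efficient bound.

## 6 Conclusions

Under [B1]–[B4], the pilot size in a two-sample confidence bound has two thresholds. Efficiency requires a pilot that grows faster than $N^{1/3}$. Conditional coverage error $N^{-1+o(1)}$ requires a pilot of size $N^{1/2-o(1)}$, and $\sqrt N$ suffices. The procedure attaining these rates evaluates each main scenario once and uses no second derivatives. Access to higher derivatives at the evaluation point cannot improve the exponents.

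The results have several limitations. The lower bounds are worst-case statements for designs with one common evaluation point, and their hard problems have a scenario dimension that may grow with $N$. They do not cover designs that spread the main sample over several points or process it in several rounds. Our analysis is asymptotic, and we have not tested the procedure numerically; its many blocks may be costly at small sample sizes.

Finally, we have not determined the exact threshold for unconditional coverage in a fixed dimension. The critical exponent lies between $\max(1/3,\,1/2-2/n)$ and $1/2$. The gap comes from the rare event that the evaluation point falls unusually close to the minimizer. A design might use that event to compensate for coverage errors made on all other outcomes, which the conditional criterion forbids.

## References

1. Anitescu, M., Petra, C.G.: Higher-order confidence intervals for stochastic programming using bootstrapping. Preprint, Argonne National Laboratory (2011)
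2. Bickel, P.J., Ritov, Y.: Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhyā A **50**, 381–393 (1988)
3. Cai, T.T., Low, M.G.: Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist. **39**, 1012–1041 (2011)
4. Calonico, S., Cattaneo, M.D., Farrell, M.H.: Coverage error optimal confidence intervals for local polynomial regression. Bernoulli **28**, 2998–3022 (2022)
5. Duchi, J., Ruan, F., Yun, C.: Minimax bounds on stochastic batched convex optimization. In: Conference on Learning Theory (2018)
6. Feller, W.: An Introduction to Probability Theory and Its Applications, vol. II, 2nd edn. Wiley (1971)
7. Guigues, V., Juditsky, A., Nemirovski, A.: Non-asymptotic confidence bounds for the optimal value of a stochastic program. arXiv:1601.07592 (2016)
8. Hall, P.: The Bootstrap and Edgeworth Expansion. Springer (1992)
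9. Halmos, P.R.: The theory of unbiased estimation. Ann. Math. Statist. **17**, 34–43 (1946)
10. He, S., Lam, H., Yan, Y.: Studentized cheap bootstrap: achieving higher-order coverage accuracy with low computation. arXiv:2606.25968 (2026)
11. Johnson, R., Zhang, T.: Accelerating stochastic gradient descent using predictive variance reduction. In: Advances in Neural Information Processing Systems 26 (2013)
12. Jordan, M.I., Lee, J.D., Yang, Y.: Communication-efficient distributed statistical inference. J. Amer. Statist. Assoc. **114**, 668–681 (2019)
13. Lepski, O., Nemirovski, A., Spokoiny, V.: On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields **113**, 221–253 (1999)
14. Mak, W.K., Morton, D.P., Wood, R.K.: Monte Carlo bounding techniques for determining solution quality in stochastic programs. Oper. Res. Lett. **24**, 47–56 (1999)
15. Robinson, P.M.: The stochastic difference between econometric statistics. Econometrica **56**, 531–548 (1988)
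16. Shapiro, A., Dentcheva, D., Ruszczyński, A.: Lectures on Stochastic Programming: Modeling and Theory. SIAM (2009)
17. Shimodaira, H.: Testing regions with nonsmooth boundaries via multiscale bootstrap. J. Statist. Plann. Inference **138**, 1227–1241 (2008)
18. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer (1996)
19. Welch, B.L.: The generalization of "Student's" problem when several different population variances are involved. Biometrika **34**, 28–35 (1947)
20. Optimal subsampling beyond first order: pooling with a self-sizing pilot. arXiv:2612.11341 (2026)
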